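# Summable Multipliers for Infinite Sums of Functions: Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fuzzy multiplier and sum rules of Hantoute, Kruger and López for an infinite sum of functions produce subgradients of finitely many summands. We study when, in $\mathbb R^d$ and under the assumptions of those rules, one can obtain an absolutely convergent series containing a subgradient of every summand. Suppose that the Weierstrass test holds outside exceptional sets whose $\beta$-dimensional Hausdorff contents tend to zero. For $d\ge2$, this guarantees a summable rule with Fréchet subgradients exactly when $\beta\le1$. For locally Lipschitz summands, it guarantees one with Clarke subgradients exactly when $\beta\le\lfloor d/2\rfloor$. Above the latter threshold, there are series of polynomials that converge absolutely and uniformly to zero on a ball and admit no summable choice of gradients there. We also treat a scale of conditions between summability of Lipschitz norms and of $L^1$ norms. Its critical exponent is $1/d$ for Fréchet subgradients and, for even $d$, $2/(d+2)$ for Clarke subgradients. For odd $d$, the Clarke exponent is estimated from both sides.

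## 1 Introduction

A *fuzzy multiplier rule* says that, near a minimum of a sum, one can pick a subgradient of each summand, each at its own point, so that the chosen subgradients almost cancel. For finite sums, such rules come from the decoupling method of Borwein and Ioffe [1], Borwein and Zhu [2] and Lassonde [12]; see also [8]. Hantoute, Kruger and López [9] carried the method over to arbitrary collections of functions, and applied it to infinite convex programs in [10]. In their rules, only finitely many summands receive a subgradient. We examine how far this can be improved in finite dimensions.

Let $U:=B_\delta(\bar x)$ be an open ball in $\mathbb R^d$, $T$ a nonempty set, and $f_t:U\to\mathbb R\cup\{+\infty\}$ $(t\in T)$. Limits as $S\uparrow T$ are taken along the finite subsets of $T$, ordered by inclusion. The *upper sum* is
$$F:=\overline{\sum_{t\in T}}f_t:=\limsup_{S\uparrow T}\sum_{t\in S}f_t .$$
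Following [9], the collection is *uniformly lower semicontinuous* on $U$ if
$$\inf_UF\le\liminf_{S\uparrow T}\ \liminf_{\operatorname{diam}\{x_t\}_{t\in S}\to0}\ \sum_{t\in S}f_t(x_t),$$
and *firmly uniformly lower semicontinuous* on $U$ if
$$\limsup_{S\uparrow T}\ \limsup_{\substack{\operatorname{diam}\{x_t\}_{t\in S}\to0\\ x_t\in\operatorname{dom}f_t}}\ \inf_{x\in U}\max\Big\{\max_{t\in S}\|x-x_t\|,\ F(x)-\sum_{t\in S}f_t(x_t)\Big\}=0 .$$
The next assumption covers both the multiplier rule and the sum rule. The symbols $\partial$ and $\partial^C$ stand for the Fréchet and Clarke subdifferentials.

**(A)** The functions $f_t$ are lower semicontinuous and bounded below on $U$, the value $F(\bar x)$ is finite, and one of the following holds:

- $x^*=0$, the point $\bar x$ minimizes $F$ on $U$, and the collection is uniformly lower semicontinuous on $U$;
- $x^*\in\partial F(\bar x)$, and the collection is firmly uniformly lower semicontinuous on $U$.

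**Theorem 1.1** ([9, Theorems 3.1 and 3.2]). *Assume (A). For every $\varepsilon>0$ and every finite $S_0\subset T$, there are a finite $S\supset S_0$, points $x_t\in B_\varepsilon(\bar x)$ and subgradients $x_t^*\in\partial f_t(x_t)$ $(t\in S)$ such that*
$$\Big\|x^*-\sum_{t\in S}x_t^*\Big\|<\varepsilon,\qquad \sum_{t\in S}\big(f_t(x_t)-f_t(\bar x)\big)<\varepsilon .$$

We ask whether one can take $S=T$. Say that the *summable Fréchet rule* holds if, for every $\varepsilon>0$, there are $x_t\in B_\varepsilon(\bar x)$ and $x_t^*\in\partial f_t(x_t)$ for **all** $t\in T$ such that
$$\sum_{t\in T}\|x_t^*\|<\infty,\qquad\Big\|x^*-\sum_{t\in T}x_t^*\Big\|<\varepsilon,\qquad \overline{\sum_{t\in T}}\big(f_t(x_t)-f_t(\bar x)\big)<\varepsilon. \tag{1.1}$$
The *summable Clarke rule* is the same statement with $x_t^*\in\partial^Cf_t(x_t)$. In $\mathbb R^d$, the first condition in (1.1) is equivalent to convergence of $\sum_{t\in S}x_t^*$ as $S\uparrow T$.

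Summable subgradients are known to exist for series of convex functions at interior points of the domain [15], and for series with summable Lipschitz constants [5, Theorem 2.7.2]. The closest nonconvex result is that of Correa, Hantoute and Pérez-Aros [6, Theorem 3.5 and Corollary 3.7]. They obtain summable Fréchet subgradients when the summands have smooth minorants with summable gradient bounds. Both nonconvex results control the summands at every point of a neighbourhood. We determine the size of the sets on which such control may be lost.

For $\beta>0$, the *Hausdorff content* of a set $E$ is
$$\mathcal H^\beta_\infty(E):=\inf\Big\{\sum_i r_i^\beta\ \Big|\ E\subset\bigcup_iB_{r_i}(z_i)\Big\}.$$
For a Lipschitz function $f$ on $U$ and $\theta\in[0,1]$, put
$$\|f\|_1:=\int_U|f|,\qquad \|f\|_{\rm Lip}:=\sup_U|f|+\operatorname{lip}f,\qquad [f]_\theta:=\|f\|_1^{\theta}\,\|f\|_{\rm Lip}^{1-\theta}.$$
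We consider two scales of conditions, with $\beta\in(0,d]$ and $\theta\in[0,1]$.

**$(W_\beta)$** There are numbers $c_t\ge0$ with $\sum_tc_t<\infty$ such that, for each $\eta>0$, all but finitely many $t$ satisfy $\mathcal H^\beta_\infty(\{x\in U\mid |f_t(x)|>c_t\})<\eta$.

**$(L_\theta)$** The functions $f_t$ are Lipschitz on $U$, and $\sum_t[f_t]_\theta<\infty$.

Both conditions get weaker as the parameter grows. Condition $(W_\beta)$ is the Weierstrass test with exceptional sets. Condition $(L_0)$ is the classical Lipschitz assumption, and $(L_\theta)$ implies the ordinary Weierstrass test for $\theta\le1/(d+1)$. At the other end, $(L_1)$ and $(W_d)$ hold for all collections of Lipschitz functions with $\sum_t|f_t|$ bounded on $U$.

For $d\ge2$ and under (A), our results are as follows. The Clarke rows concern locally Lipschitz summands.

| Summable rule | $(W_\beta)$ guarantees it | $(L_\theta)$ guarantees it |
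|---|---|---|
| Fréchet | iff $\beta\le1$ | iff $\theta\le\frac1d$ |
| Clarke, $d$ even | iff $\beta\le \frac d2$ | iff $\theta\le\frac2{d+2}$ |
| Clarke, $d$ odd | iff $\beta\le\frac{d-1}2$ | if $\frac1\theta\ge\frac{d+1}2+\frac2{d+3}$; only if $\frac1\theta\ge\frac{d+1}2$ |

The last entry is the only one that we do not determine exactly. All our counterexamples converge absolutely and uniformly, have zero sum, and are firmly uniformly lower semicontinuous. In the Clarke case, they consist of polynomials. Thus the finite subsums in Theorem 1.1 cannot be dispensed with even for polynomials in the plane. The table also separates the two subdifferentials, although Theorem 1.1 holds for both under the same assumptions.

Section 2 shows that a function which is small outside a thin set has a small subgradient. In the Clarke case, we use the saddle point and linking geometries of critical point theory [14] and Chang's pseudo-gradient fields [4]. A half-dimension threshold caused by linking occurs in a different problem, the sign of the Jacobian of a Sobolev homeomorphism, in the work of Hencl and Malý [11].

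Section 3 contains the matching constructions. They use two classical devices: pushing critical points to the boundary, and corrugation in the spirit of [7]. Buczolich's solution of Weil's gradient problem [3] is an earlier iterative planar construction of gradients that avoid an open set, almost everywhere in that case. We pass to higher dimensions by taking medians.

The main theorems are proved in Section 4. Section 5 contains conclusions.

**Notation and preliminaries.** The space $\mathbb R^d$ carries the Euclidean norm, and $\mathbb B$ is its open unit ball. The letter $C$ denotes constants depending only on the dimension and the domain. Norms of functions refer to the domain under discussion. We write $a^\pm:=\max\{\pm a,0\}$. The *median* of $2k-1$ numbers, denoted by $\operatorname{med}$, exceeds $s$ if and only if at least $k$ of the numbers do.

Finiteness of $F(\bar x)$ implies $\sum_t|f_t(\bar x)|<\infty$. Indeed, the upper sum is $+\infty$ if the positive parts are not summable, and it is $-\infty$ if only the negative parts fail to be summable.

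For a locally Lipschitz $f$, the Clarke derivative $f^\circ(x;u)=\max_{p\in\partial^Cf(x)}\langle p,u\rangle$ is upper semicontinuous in $x$ and sublinear in $u$, and $\partial f(x)\subset\partial^Cf(x)$; see [5].

**Lemma 1.1.**

(i) *Let $g:=\operatorname{med}(g_1,\dots,g_{2k-1})$ with $g_i$ Lipschitz. If those $g_i$ for which $g_i(x)=g(x)$ are $C^1$ near $x$, then $\partial^Cg(x)$ lies in the convex hull of their gradients at $x$.*

(ii) *Let $g$ be Lipschitz on $\mathbb R^d$, and let all its Clarke subgradients on a compact set $K$ have norm at least $\gamma>0$. Then every sufficiently fine mollification $\tilde g$ of $g$ satisfies $\|\nabla\tilde g\|>\gamma/2$ on $K$.*

*Proof.* (i) Near $x$, the function $g$ is a maximum of minima of the indicated functions. Apply [5, Proposition 2.3.12].

(ii) By separation and upper semicontinuity, each point of $K$ has a neighbourhood and a unit vector $u$ such that $\langle\nabla g,u\rangle\ge2\gamma/3$ almost everywhere in that neighbourhood. Mollification preserves this inequality on a smaller neighbourhood, and finitely many of these cover $K$. ∎

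## 2 Existence of small subgradients

This section deals with a single function on the unit ball. We start with a deformation lemma.

**Lemma 2.1.** *Let $f$ be Lipschitz near $\overline B_{1/2}(v)$, $c\in\mathbb R$ and $\mu\ge0$. Suppose that all Clarke subgradients of $f$ at points of $K:=\{x\in\overline B_{1/2}(v)\mid f(x)\le c\}$ have norm greater than $\mu$. Then there is a continuous flow $(\phi_\lambda)$ on $\mathbb R^d$ such that*
$$\|\phi_\lambda(x)-x\|\le\lambda,\qquad f(\phi_\lambda(x))<f(x)-\mu\lambda$$
*for all $x\in K\cap\overline B_{1/4}(v)$ and $\lambda\in(0,1/4]$.*

*Proof.* For each $x\in K$, there is a unit vector $u$ with $f^\circ(\cdot\,;u)<-\mu$ near $x$. A partition of unity gives a smooth compactly supported field $V$ with $\|V\|\le1$ and $f^\circ(x;V(x))<-\mu$ on a neighbourhood of $K$. Let $\phi_\lambda$ be its flow.

A trajectory starting in $K\cap\overline B_{1/4}(v)$ stays in $\overline B_{1/2}(v)$ up to time $1/4$. While it is in the above neighbourhood, the derivative of $f$ along it is less than $-\mu$ almost everywhere. Hence it does not leave $K$ up to time $1/4$, and the estimates follow. ∎

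**Proposition 2.1.** *There is an $\eta=\eta(d)>0$ with the following properties. Let $f:\mathbb B\to\mathbb R\cup\{+\infty\}$, $c\ge0$ and $E:=\{x\in\mathbb B\mid|f(x)|>c\}$.*

(i) *If $f$ is lower semicontinuous and $\mathcal H^1_\infty(E)<\eta$, then there are $x\in\mathbb B$ and $p\in\partial f(x)$ with $\|p\|\le8c$ and $f(x)\le c$.*

(ii) *If $d\ge2$, $f$ is locally Lipschitz and $\mathcal H^{\lfloor d/2\rfloor}_\infty(E)<\eta$, then the same holds with $p\in\partial^Cf(x)$.*

*Proof.* Let $Z\subset\overline B_{1/2}(0)$ be a set whose $r$-neighbourhood has measure at most $Cr^\beta$ for all $r\le1$. The vectors $v$ for which $v+Z$ meets a given ball of radius $r\le 1$ form a set of measure at most $Cr^\beta$. Summing over a cover of $E$, we see that, if $\mathcal H^\beta_\infty(E)$ is small enough, then
$$|f|\le c\ \text{ on }v+Z\quad\text{for some }v\in B_{1/4}(0). \tag{2.1}$$

(i) Take $Z:=\{0\}\cup\{z\mid\|z\|=1/2\}$ and $\beta=1$. The function $f+8c\|\cdot-v\|^2$ is at most $c$ at $v$, and at least $c$ on the boundary of $\overline B_{1/2}(v)$. It therefore attains its minimum over this ball at an interior point $x$. Then $f(x)\le c$, and $p:=-16c(x-v)\in\partial f(x)$ has norm at most $8c$.

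(ii) Split $\mathbb R^d$ into orthogonal subspaces of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $P$ and $Q$ be the closed balls of radius $1/4$ about $0$ in these subspaces, and let $\pi$ be the orthogonal projection onto the first subspace. Then (2.1) holds with $Z:=P\cup Q$ and $\beta=\lfloor d/2\rfloor$. Translate so that $v=0$.

If the assertion fails, Lemma 2.1 applies with $\mu=8c$. The map $\phi:=\phi_{1/4}$ then satisfies $f(\phi(z))<-c$ for all $z\in P$. The continuous map $z\mapsto\pi(z-\phi(z))$ sends $P$ into itself, so it has a fixed point $z$ by Brouwer's theorem. For this point, $\pi\phi(z)=0$, whence
$$\phi(z)=(I-\pi)(\phi(z)-z)\in Q .$$
This contradicts $f\ge-c$ on $Q$. ∎

The next lemma relates the two scales.

**Lemma 2.2.** *Let $\theta\in(\frac1{d+1},1]$ and $\beta:=d+1-1/\theta$. For every Lipschitz $f$ on $U$ and every $c>0$,*
$$\mathcal H_\infty^\beta(\{x\in U\mid|f(x)|>c\})\le C\big([f]_\theta/c\big)^{1/\theta}. \tag{2.2}$$
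*Consequently, $(L_\theta)$ implies $(W_\beta)$.*

*Proof.* We may assume that $c<\|f\|_{\rm Lip}$, since otherwise the set is empty. Put $r:=c/(2\|f\|_{\rm Lip})$, and take a maximal $r$-separated subset of the set in (2.2). Let it have $N$ points. The balls of radius $r/2$ about these points are disjoint. Each meets $U$ in a set of measure at least $r^d/C$, on which $|f|>c/2$. Hence $N\le C\|f\|_1/(cr^d)$. The content is at most $Nr^\beta$, which gives (2.2).

Under $(L_\theta)$, put $c_t:=0$ if $f_t\equiv0$. For the at most countably many other indices, choose summable $c_t>0$ with $[f_t]_\theta/c_t\to0$. ∎

For $d\ge2$, define $\theta_d$ by
$$\frac1{\theta_d}:=\begin{cases}k+1&\text{if }d=2k,\\[2pt] k+1+\dfrac1{k+2}&\text{if }d=2k+1.\end{cases}$$

**Proposition 2.2.** *Let $f$ be Lipschitz on $\mathbb B$.*

(i) *There are $x\in\mathbb B$ and $p\in\partial f(x)$ with $\max\{\|p\|,f(x)\}\le C[f]_{1/d}$.*

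(ii) *If $d\ge2$, there are $x\in\mathbb B$ and $p\in\partial^Cf(x)$ with $\max\{\|p\|,f(x)\}\le C[f]_{\theta_d}$.*

*Proof.* Assume $f\not\equiv0$. Assertion (i), and assertion (ii) for even $d$, follow from Proposition 2.1 and (2.2), with $c$ a large multiple of $[f]_\theta$.

Let $d=2k+1\ge3$. Normalize $\|f\|_{\rm Lip}=1$, and put $m:=[f]_{\theta_d}$ and $s:=m^{1/(k+2)}$. Then $\|f\|_1=m^{k+1}s$. If $m\ge1$, any point will do. So we assume $m<1$, and thus $m\le s<1$.

Fix two disjoint round $k$-spheres $P,Q\subset B_{1/4}(0)$ with linking number $\pm1$. Let $D$ be the flat $(k+1)$-disc bounded by $Q$. By Fubini's theorem, there is a $v\in B_{1/4}(0)$ such that the mean values of $|f|$ over
$$P':=v+sP,\qquad Q':=v+sQ,\qquad D':=v+sD$$
are at most $C\|f\|_1$.

Consider one of these sets, of dimension $j$. A ball of radius $r\le s$ centred on it contains a fraction at least $(r/s)^j/C$ of the set. Hence $|f|\le r+C\|f\|_1(s/r)^j$ on the set. Take $r=ms$ for the spheres and $r=m$ for the disc. This gives a constant $C_0=C_0(d)$ with
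$$|f|\le C_0ms\ \text{ on }P'\cup Q',\qquad|f|\le C_0m\ \text{ on }D'. \tag{2.3}$$

Put $M:=\max\{8C_0,\,2C_0/\operatorname{dist}(P,Q)\}$. It suffices to show that the hypothesis of Lemma 2.1 fails for $c=C_0m$ and $\mu=Mm$. Suppose that it holds. A trajectory starting on $P'$ needs time at least $s\operatorname{dist}(P,Q)$ to reach $Q'$, and by then $f<-C_0ms$ along it. By (2.3), $\phi_\lambda(P')$ misses $Q'$ for all $\lambda\le1/4$. So $\phi_{1/4}(P')$ is still linked with $Q'$, and it meets $D'$. At a common point,
$$f<C_0ms-Mm/4\le-C_0m,$$
contrary to (2.3). ∎

## 3 Functions without small subgradients

Throughout this section, $d\ge2$ and $\Omega:=[-2,2]^d$. We call a function *steep* if all its Fréchet subgradients at points of $\Omega$ have norm at least $1$. For a smooth $g$, this means that $\|\nabla g\|\ge1$ on $\Omega$. A function on another cube can be moved to $\Omega$ by a substitution $g\mapsto\lambda^{-1}g(\lambda\,\cdot+v)$, which preserves subgradients.

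The first construction matches Proposition 2.1(ii) in every dimension.

**Proposition 3.1.** *Let $\beta>\lfloor d/2\rfloor$ and $\varepsilon>0$. There is a steep polynomial $g$ with*
$$\|g\|_1\le\varepsilon,\qquad\mathcal H_\infty^\beta(\{x\in\Omega\mid|g(x)|>\varepsilon\})\le\varepsilon .$$

*Proof.* Let $k:=\lceil d/2\rceil$. Then $2k-1\le d$ and $k<d$.

*Step 1: a periodic function.* Put
$$\sigma(s):=\operatorname{dist}(s,20\mathbb Z)-5,\qquad\tau(x):=\operatorname{med}\big(\sigma(x_1),\dots,\sigma(x_{2k-1})\big).$$
The function $\sigma$ has slope $\pm1$ except on $10\mathbb Z$, where $|\sigma|=5$. By Lemma 1.1(i), every Clarke subgradient of $\tau$ at a point where $|\tau|<5$ has $\ell^1$ norm $1$.

Let $O:=\{x\mid|\tau(x)|>4\}$ and $\gamma:=1/(2\sqrt d)$. Apply Lemma 1.1(ii) and the $C^1$ density of Morse functions on the torus $\mathbb R^d/20\mathbb Z^d$. We obtain a smooth periodic function $u$ with isolated critical points such that
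$$|u-\tau|<1\ \text{ on }\mathbb R^d,\qquad\|\nabla u\|\ge\gamma\ \text{ outside }O .$$

*Step 2: removing the critical points.* Fix $n\in\mathbb N$ and put $K:=[-10n,10n]^d$. Membership in $O$ is secured by $k<d$ coordinates, so every point of $O$ lies on a line contained in $O$. Hence the components of $O$ are unbounded. Since $d\ge2$, they stay connected after deleting the critical points of $u$ that lie outside $K$.

The compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on tuples of distinct points of any given length [13]. So there is a diffeomorphism $\Phi$ of $\mathbb R^d$, with compact support in $O$, that takes the finitely many critical points in $K$ out of $K$ and fixes the other critical points. The function $u_1:=u\circ\Phi^{-1}$ has no critical points in $K$. It equals $u$ near $\mathbb R^d\setminus O$, and $|u_1|>3$ on $O$.

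Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi'\ge1$ and $\chi(s)=s$ for $|s|\le2$. Take $\chi'(s)$ so large for $|s|\ge3$ that $u_2:=\chi\circ u_1$ satisfies $\|\nabla u_2\|\ge\gamma$ on all of $K$. If $|\tau(x)|\le1$, then $|u_2(x)|\le2$. Thus $|u_2(x)|>2$ forces at least $k$ coordinates of $x$ to lie within distance $4$ of $10\mathbb Z$.

*Step 3: compression.* For small $w>0$, take a diffeomorphism $\psi$ of $\mathbb R$ with $\psi'\ge1/10$ that fixes $10\mathbb Z$ pointwise and maps the $w$-neighbourhood of $10\mathbb Z$ onto its $4$-neighbourhood. Define
$$g_0(x):=\frac4{\gamma n}\,u_2\big(\psi(5nx_1),\dots,\psi(5nx_d)\big).$$
Then $\|\nabla g_0\|\ge2$ on $\Omega$, and $\max_\Omega|g_0|$ does not depend on $w$. Moreover, $|g_0|\le8/(\gamma n)$ on $\Omega$ outside the $Cw$-neighbourhood of finitely many affine subspaces of dimension $d-k=\lfloor d/2\rfloor$. These subspaces do not depend on $w$.

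For fixed $n$, the part of this neighbourhood in $\Omega$ has measure $O(w^k)$ and $\beta$-dimensional content $O(w^{\beta-\lfloor d/2\rfloor})$. Choose $n$ large and then $w$ small. Finally, approximate $g_0$ by a polynomial in $C^1(\Omega)$. ∎

This argument gives no useful control of Lipschitz constants. For the second scale, we need constructions in which thin valleys and ridges of all sizes merge into larger ones. In the Fréchet case, valleys suffice.

**Proposition 3.2.** *For every large $L$, there is a steep Lipschitz function $g$ with $\|g\|_{\rm Lip}\le CL$ and $\|g\|_1\le CL^{-(d-1)}$.*

*Proof.* We work on the cube $[1/4,3/4]^d$. Let $V_j:=2^{-j}\mathbb Z^d$, and let $\Gamma_j$ be the union of the lines through points of $V_j$ parallel to the axes. Choose $J$ with $2^{-J}\le L^{1-d}$. Put $a_j(x):=\sum_{i=1}^d\operatorname{dist}(x_i,2^{-j}\mathbb Z)$ and
$$g_j:=a_j+L\operatorname{dist}(\cdot,\Gamma_{j+1})-2d\,2^{-j}\quad(0\le j<J),\qquad g_J:=a_J-2d\,2^{-J}.$$
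Define $g:=\min_{0\le j\le J}g_j$. Then $-2d\le g<0$ and $\operatorname{lip}g\le L+\sqrt d$.

If $j<J$ and $x\in V_{j+1}$, then
$$g_j(x)\le-\tfrac32d\,2^{-j}<-d\,2^{-j}=g_{j+1}(x).$$
The cube contains no point of $V_0$. Hence $g(x)=g_j(x)$ implies $x\notin V_j$.

At such a point, $g_j$ decreases at rate at least $1$ in some unit direction:

- If $j<J$ and $x\notin\Gamma_{j+1}$, move towards a nearest point of $\Gamma_{j+1}$. The rate is at least $L-\sqrt d$.
- If $j<J$ and $x\in\Gamma_{j+1}$, at most one coordinate lies outside $2^{-j-1}\mathbb Z$. Select it if it exists, and otherwise select any coordinate outside $2^{-j}\mathbb Z$. Move this coordinate towards a nearest point of $2^{-j}\mathbb Z$. The point stays in $\Gamma_{j+1}$, and $a_j$ decreases at rate $1$.
- If $j=J$, move any coordinate outside $2^{-J}\mathbb Z$ in the same way.

Since $g\le g_j$ with equality at $x$, every Fréchet subgradient of $g$ at $x$ has norm at least $1$.

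Finally, $|g|\le\sum_jg_j^-$ and $g_j^-\le2d\,2^{-j}$. For $j<J$, the function $g_j^-$ vanishes outside the $2d\,2^{-j}/L$-neighbourhood of $\Gamma_{j+1}$. The part of this neighbourhood in the cube has measure at most $CL^{1-d}$. Thus $\|g\|_1\le CL^{1-d}$. It remains to move $g$ to $\Omega$. ∎

A smooth steep function needs both ridges and valleys. We first arrange them in the plane, with coordinates $(a,b)$. The particular form of the first inequality in (3.1) is what allows us to take medians afterwards.

**Lemma 3.1.** *Let $0<w<1/10$ and $J\in\mathbb N$. There are a smooth function $W$ on $\mathbb R^2$ and closed sets $[-1,1]=I_0\supset I_1\supset\dots\supset I_J$ such that*
$$\max\{\partial_aW,\partial_bW\}\ge\tfrac1{16},\qquad\|\nabla W\|\le C/w\qquad\text{on }\mathbb R^2, \tag{3.1}$$
*and, for each $j\le J$, the set $[-1,1]\setminus I_j$ has measure at most $12jw$ and $|W|\le2^{-j}$ on $I_j\times I_j$.*

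*Proof.* *Step 1: a discontinuous cell.* Put $r:=1-2w$ and $\ell(a,b):=\frac34+\frac1{16}(a+b)$. On $[-1,1]^2$, we have $\frac58\le\ell\le\frac78$. Consider the sets
$$R_1:=(-r,r)\times(-r,-w),\qquad R_2:=\big((-r,r)\times(-w,0)\big)\cup\big((r,r+w)\times(-w,1)\big).$$
The four sets $\pm R_1,\pm R_2$ are disjoint. Define an odd function $\varphi_0$ by
$$\varphi_0:=b+\tfrac12\ \text{ on }R_1,\qquad\varphi_0:=\max\{b,\ell\}\ \text{ on }R_2,$$
by oddness on $-R_1$ and $-R_2$, and by $\varphi_0:=b$ elsewhere. Then $|\varphi_0|\le1$ on $[-1,1]^2$, and $\varphi_0=b$ outside $[-1+w,1-w]^2$. Put
$$\Sigma:=[-r,r]\times\{0\},\qquad N:=(-r-w,r+w)\times(-w,w).$$

On almost every vertical line, $\varphi_0$ has slope at least $1/16$ between its jumps. If $|a|<r$, the jumps at $b=\pm r$ and $b=\pm w$ are upward, and the only other jump is on $\Sigma$. If $r<|a|<r+w$, there is a single jump, and it is upward. If $|a|>r+w$, there are none. Hence $\partial_b\varphi_0\ge1/16$ in the sense of distributions on $\mathbb R^2\setminus\Sigma$.

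On $N$, we have $\varphi_0=\pm\frac34+\frac1{16}(a+b)$ almost everywhere. As $a$ increases, the sign changes once, from minus to plus. This happens at $a=-r$ if $b<0$, and at $a=r$ if $b>0$. Hence $\partial_a\varphi_0\ge1/16$ on $N$.

*Step 2: a smooth cell.* Let $\varphi$ be the convolution of $\varphi_0$ with a standard radial mollifier of radius $w/3$. A disc of this radius either misses $\Sigma$ or lies in $N$. Also, $|\varphi_0-b|\le2$. So $\varphi$ satisfies both inequalities in (3.1).

The mollifier preserves affine functions. Therefore $\varphi=b$ outside a compact subset of $(-1,1)^2$, and $|\varphi|\le1$ on $[-1,1]^2$. Put $\rho:=\frac12-3w$. The four closed squares with centres $(\pm\frac12,\pm\frac12)$ and half-side $\rho$ will be called the *children* of $[-1,1]^2$. On a child with centre $(a_0,b_0)$, we have $\varphi=b-b_0$.

*Step 3: iteration.* Define the children of any square by translation and dilation. Let $\mathcal Q_0:=\{[-1,1]^2\}$, and let $\mathcal Q_{j+1}$ consist of the children of the squares in $\mathcal Q_j$. The union of $\mathcal Q_j$ has the form $I_j\times I_j$, where $I_j$ has measure $2(1-6w)^j\ge2-12jw$.

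Start with $W_0:=b$. Obtain $W_{j+1}$ from $W_j$ by replacing it, on each square of $\mathcal Q_j$ with centre $z_0=(a_0,b_0)$, by
$$z\mapsto\rho^j\varphi\big((z-z_0)/\rho^j\big).$$
By induction, $W_j=b-b_0$ on that square, so nothing changes near its boundary. Thus $W:=W_J$ is smooth, and each value of $\nabla W$ is a value of $\nabla\varphi$. Finally, $|W|\le\rho^j\le2^{-j}$ on the squares of $\mathcal Q_j$. ∎

**Proposition 3.3.** *For every large $L$, there is a steep polynomial $g$ with $\|g\|_{\rm Lip}\le CL$ and $\|g\|_1\le CL^{-\lfloor d/2\rfloor}$.*

*Proof.* The odd case follows from the even one by adding a dummy variable. So let $d=2k$. Take $W$ from Lemma 3.1 with $w:=1/L$ and $2^{-J}\le w^k$, and put $G(x,y):=W(x+y,x-y)$. Then
$$\partial_xG+|\partial_yG|=2\max\{\partial_aW,\partial_bW\}\ge\tfrac18. \tag{3.2}$$
On $\mathbb R^d$, with coordinates $(x,y_1,\dots,y_{2k-1})$, define
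$$g_0:=\operatorname{med}\big(G(x,y_1),\dots,G(x,y_{2k-1})\big).$$
By Lemma 1.1(i), each Clarke subgradient $p$ of $g_0$ has components
$$p_0=\sum_i\lambda_i\,\partial_xG(x,y_i),\qquad p_i=\lambda_i\,\partial_yG(x,y_i)\quad(1\le i\le 2k-1),$$
where $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. By (3.2), $p_0+\sum_{i\ge1}|p_i|\ge1/8$. Hence $\|p\|\ge1/(8\sqrt d)$. Also, $\operatorname{lip}g_0\le CL$.

Restrict attention to the cube $[-\frac12,\frac12]^d$, on which $|g_0|\le1$. Fix $x$ and $j\le J$. If $|G(x,y)|>2^{-j}$, then $x+y\notin I_j$ or $x-y\notin I_j$. Such $y$ form a set of measure at most $24jw$. The inequality $|g_0|>2^{-j}$ requires at least $k$ of the variables $y_i$ to lie in this set. Therefore
$$\|g_0\|_1\le2^{-J}+\sum_{j=1}^J2^{1-j}\binom{2k-1}{k}(24jw)^k\le Cw^k .$$
Mollify $g_0$ using Lemma 1.1(ii), and approximate the result by a polynomial in the $C^1$ norm, keeping the total uniform error below $w^k$. Multiplying by a constant and moving the function to $\Omega$ completes the proof. ∎

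**Remark 3.1.** For even $d$ and smooth $f$, Proposition 2.2(ii) gives the approximate Rolle inequality
$$\inf_{\mathbb B}\|\nabla f\|\le C\,\|f\|_1^{2/(d+2)}\,\|f\|_{\rm Lip}^{d/(d+2)} .$$
By Proposition 3.3, its two sides can be comparable while $\|f\|_1/\|f\|_{\rm Lip}$ is arbitrarily small. Proposition 3.2 shows the same for Proposition 2.2(i) in every dimension $d\ge2$.

## 4 Optimality conditions

We now return to collections of functions. The first theorem gives the sufficiency statements in the table, and the second gives the counterexamples.

**Theorem 4.1.** *Assume (A).*

(i) *The summable Fréchet rule holds if the collection satisfies $(W_\beta)$ with $\beta\le1$, or $(L_\theta)$ with $\theta\le1/d$.*

(ii) *Let $d\ge2$, and let the functions $f_t$ be locally Lipschitz on $U$. The summable Clarke rule holds if the collection satisfies $(W_\beta)$ with $\beta\le\lfloor d/2\rfloor$, or $(L_\theta)$ with $\theta\le\theta_d$.*

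*Proof.* A cover with $\sum_ir_i^\beta<1$ has all radii below $1$, and $\|f\|_1\le C\|f\|_{\rm Lip}$. We may therefore assume that $\beta$ or $\theta$ has the largest permitted value.

Fix $\varepsilon\in(0,\delta)$. Apply Proposition 2.1 or Proposition 2.2 to the functions $z\mapsto f_t(\bar x+\varepsilon z)$ on $\mathbb B$. This rescaling multiplies contents by the fixed factor $\varepsilon^{-\beta}$. Thus, for all but finitely many $t$, we obtain a point $y_t\in B_\varepsilon(\bar x)$ and a subgradient $y_t^*$ of $f_t$ at $y_t$, of the required kind, with
$$\|y_t^*\|+f_t(y_t)^+\le Mb_t .$$
Here $b_t:=c_t$ under $(W_\beta)$, $b_t:=[f_t]_\theta$ under $(L_\theta)$, and $M$ does not depend on $t$.

Choose a finite set $S_0$ that contains the exceptional indices and satisfies
$$\sum_{t\notin S_0}\big(Mb_t+|f_t(\bar x)|\big)<\varepsilon/2 .$$
Theorem 1.1, applied with $\varepsilon/2$, gives a finite $S\supset S_0$ and pairs $(x_t,x_t^*)$ for $t\in S$. For $t\notin S$, put $(x_t,x_t^*):=(y_t,y_t^*)$. Then
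$$\sum_{t\notin S}\|x_t^*\|<\varepsilon/2,\qquad\sum_{t\notin S}\big(f_t(x_t)-f_t(\bar x)\big)^+<\varepsilon/2,$$
and (1.1) follows. ∎

**Theorem 4.2.** *Let $d\ge2$ and $U=\mathbb B$. There are countable collections of Lipschitz functions on $U$ with the following properties:*

(a) *$\sum_t|f_t|$ converges uniformly on $U$, and $\sum_tf_t\equiv0$;*

(b) *both alternatives in (A) hold with $\bar x=0$ and $x^*=0$;*

(c) *$\sum_t\inf\{\|p\|\mid p\in\partial f_t(x),\ x\in U\}=+\infty$.*

*In addition, any one of the following can be prescribed:*

(i) *the collection satisfies $(W_\beta)$ for a given $\beta\in(1,d]$;*

(ii) *it satisfies $(L_\theta)$ for a given $\theta\in(1/d,1]$;*

(iii) *it consists of polynomials and satisfies $(W_\beta)$ for a given $\beta\in(\lfloor d/2\rfloor,d]$;*

(iv) *it consists of polynomials and satisfies $(L_\theta)$ for a given $\theta\in\big(\frac1{\lfloor d/2\rfloor+1},1\big]$.*

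*The summable Fréchet rule fails in all four cases. The summable Clarke rule fails in cases (iii) and (iv).*

*Proof.* Let $g_1,g_2,\dots$ be steep functions, Lipschitz on $\Omega$, with $\sum_j\|g_j\|_1<\infty$. For $n\in\mathbb N$, let $Y_n:=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. As $n\to\infty$,
$$n^{-d}\sum_{v\in Y_n}|g_j(x+v)|\to\int_{x+[0,1]^d}|g_j|\le\|g_j\|_1$$
uniformly in $x\in U$. Fix $n=n_j$ for which the left-hand side is at most $2\|g_j\|_1$ on $U$. The $j$th *block* of our collection consists of the $2n_j^d$ functions
$$\pm\,n_j^{-d}\,g_j(\cdot+v),\qquad v\in Y_{n_j}.$$
The functions in this block add up to zero, and their absolute values add up to at most $4\|g_j\|_1$. This proves (a). Since $g_j$ is steep, the functions with the plus sign contribute at least $1$ per block to the sum in (c). This proves (c).

To check (b), note that $F\equiv0$. By (a),
$$e_S:=\sup_U\Big|\sum_{t\in S}f_t\Big|\to0\quad\text{as }S\uparrow T .$$
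Each $f_t$ is uniformly continuous. Hence, for fixed $S$, the inner lower limit in the definition of uniform lower semicontinuity is at least $-e_S$. In the definition of the firm property, take $x$ to be one of the points $x_t$. The inner upper limit is then at most $e_S$. Thus both properties hold.

It remains to choose the functions $g_j$.

For (iii), take $g_j$ from Proposition 3.1 with $\varepsilon=2^{-j}$, and put $c_t:=2^{-j}n_j^{-d}$ in the $j$th block. Then $\sum_tc_t<\infty$, and each exceptional set in the $j$th block has content at most $2^{-j}$. So $(W_\beta)$ holds.

For (ii) and (iv), put $\kappa:=d-1$ and $\kappa:=\lfloor d/2\rfloor$, respectively. Take $g_j$ from Proposition 3.2 or Proposition 3.3 with $L=2^jL_0$, where $L_0$ is large. Then $\sum_j\|g_j\|_1<\infty$. Since $(\kappa+1)\theta>1$, we also have
$$\sum_t[f_t]_\theta\le2\sum_j[g_j]_\theta\le C\sum_j(2^jL_0)^{1-(\kappa+1)\theta}<\infty .$$

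Case (i) follows from case (ii) and Lemma 2.2, with $\theta=1/(d+1-\beta)$.

Property (c) excludes the first condition in (1.1). For polynomials, the Fréchet and Clarke subdifferentials coincide. ∎

**Remark 4.1.**

(i) Property (c) is also a lower bound for the finite rule. However the multipliers in Theorem 1.1 are chosen for these collections, $\sum_{t\in S}\|x_t^*\|\to\infty$ as $S\uparrow T$. This remains true if the points $x_t$ range over the whole ball and the condition on function values is dropped.

(ii) No collection as in Theorem 4.2 exists on the line. Indeed, (a) implies $(L_1)$, and Theorem 4.1(i) applies with $d=1$.

(iii) In Theorem 4.1(i), the sets $\{|f_t|>c_t\}$ in $(W_1)$ may be replaced by $\{f_t<-c_t\}$. To see this, enlarge $c_t$ so that $f_t(\bar x)\le c_t$. In the proof of Proposition 2.1(i), minimize $f+32c\|\cdot\|^2$ over $\overline B_{1/2}(v)$, and compare its boundary values with its value at $0$. This gives a subgradient of norm at most $48c$ at a point where $f\le c$. In particular, collections with summable lower bounds on $U$ are covered.

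## 5 Conclusions

In every dimension $d\ge2$, the finite subsums in the multiplier and sum rules of [9] cannot in general be replaced by the whole series. This is so even for absolutely and uniformly convergent series of polynomials.

Under the assumptions of those rules, the replacement is possible if the Weierstrass test holds outside sets of vanishing $\beta$-dimensional content. The exact range is $\beta\le1$ for Fréchet subgradients, and $\beta\le\lfloor d/2\rfloor$ for Clarke subgradients of locally Lipschitz functions. The difference has a geometric cause. The Fréchet argument needs the function to be controlled on a sphere, whereas two transversal discs already force a small Clarke subgradient.

In the scale $(L_\theta)$, the critical exponent is $1/d$ for Fréchet subgradients, and $2/(d+2)$ for Clarke subgradients in even dimensions. The exact Clarke exponent in odd dimensions remains open. For $d=3$, it lies between $3/7$ and $1/2$.
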